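# TESTING FOR HIDDEN SETS AND OUTLIERS UNDER MATROID CONSTRAINTS: QUERY COMPLEXITY UP TO POLYLOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deterministic non-adaptive testing with OR queries is well understood when only the size of the hidden set is known. We determine its complexity, up to polylogarithmic factors, on every instance of two problems in which the prior knowledge is given by loopless matroids.

First, let a hidden set be independent in a known matroid on $n$ elements. Let $\tau^*$ be the least cost of a fractional cover of the ground set, where a set of rank $r$ costs $r^2$. We prove that $\Omega(\tau^*)$ queries are necessary, with an absolute constant, and that $O(\tau^*\log^2 n)$ suffice. This extends to intersections of $p$ matroids, losing a factor $p^4$ in the lower bound.

Second, we consider Testing for Hidden Function's Outliers over structured domains. The image of a hidden function $f:[N]\to[M]$ is independent in a matroid of rank at least two. A value is an outlier if its preimage is independent in a matroid attached to that value, and up to $\alpha$ answers may be false. We show that a covering number with cubic costs gives the optimal number of queries, up to a factor polylogarithmic in $NM(1+\alpha)$.

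Both lower bounds come from Kraft-type inequalities. The first rests on a new sufficient condition for an independent set to meet every member of a family of overlapping sets.

## 1 INTRODUCTION

In combinatorial group testing, a user identifies a hidden set by asking whether it meets chosen subsets of a universe. If all queries are fixed in advance and no error is allowed, a set of at most $d$ out of $n$ elements takes $\min\{n,d^2\}$ queries, up to a logarithmic factor, see Kautz & Singleton (1964); D'yachkov & Rykov (1982); Porat & Rothschild (2011). Often the user knows much more than the size. The set may obey nested quotas, be a forest in a known network, or be the graph of a function.

The last case was introduced in *Testing for Outliers in a Hidden Function* (Anonymous), cited below as the HFO paper. There, a function has at most $\ell$ values, and the user seeks those taken at most $k$ times. That paper gives a system of $(k+\ell)k\ell\cdot\mathrm{polylog}$ queries. It asks whether structured domains and codomains, matroids among them, allow fewer queries, and which properties of the structure matter.

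We answer this for matroids. Up to polylogarithmic factors, the only property that matters is how cheaply the instance can be covered by pieces of low rank. It is always nearly optimal to choose such a cover and test each piece separately, using nothing about the piece except its ranks.

### 1.1 THE PROBLEMS

A *query system* (QS) is a sequence of subsets of a ground set, fixed in advance. The answer to a query is 1 if it meets the hidden set, and 0 otherwise. All input matroids are finite and loopless. For a vector $w$, we write $w(F)=\sum_{x\in F}w_x$.

**Hidden sets.** Let $\mathcal M_1,\dots,\mathcal M_p$ be matroids on a set $E$ of size $n$. A set is *feasible* if it is independent in all of them. Let $\nu(F)$ be the largest size of a feasible subset of $F$; for $p=1$ this is the rank. Let $T_{\rm set}$ be the least length of a QS that gives different answer vectors to different feasible sets.

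Give each nonempty $F\subseteq E$ the cost $\nu(F)^2$, and let $\tau$ be the least total cost of a cover of $E$.

**Outliers of a hidden function (HFO).** An instance consists of:

- integers $N,M\ge2$ and $\alpha\ge0$;
- a matroid $\mathcal B$ on $[M]$ of rank at least 2, with rank function $r_{\mathcal B}$;
- for each $y\in[M]$, a matroid $\mathcal A_y$ on $[N]$, with rank function $r_y$.

The adversary hides a function $f:[N]\to[M]$ whose image is independent in $\mathcal B$. We identify $f$ with its graph, and queries are subsets of $[N]\times[M]$. A value $y$ is *rare* if $f^{-1}(y)$ is independent in $\mathcal A_y$. The user must output all rare values with their preimages, even if the adversary flips up to $\alpha$ answers. Let $T_{\rm HFO}$ be the least length of a QS that allows this. The original HFO problem is the case of uniform matroids of ranks $\ell$ and $k$.

For a nonempty $F\subseteq[N]\times[M]$, put
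$$F_y=\{x:(x,y)\in F\},\qquad a=\max_y r_y(F_y),\qquad b=r_{\mathcal B}(\{y:F_y\ne\emptyset\}).$$
We allow two kinds of pieces in a cover:

- any such $F$, called a *block*, at cost $ab(a+b+\alpha)$;
- a *column* $\{x\}\times[M]$, at cost $1+\alpha$.

Let $\sigma$ be the least total cost of a cover of $[N]\times[M]$.

**Packings.** In either problem, a *packing* is a nonnegative weighting of the ground set in which no piece weighs more than its cost. Let $\tau^*$ and $\sigma^*$ be the largest total weights of packings. By linear programming duality, these are the least costs of fractional covers. The greedy bound of Chvátal (1979) gives
$$\tau^*\le\tau\le(1+\ln n)\tau^*,\qquad \sigma^*\le\sigma\le(1+\ln NM)\sigma^*.$$

### 1.2 OUR TECHNICAL CONTRIBUTION

For every instance as above, Theorems 1–3 give
$$\frac{\tau^*}{5120\,p^4}\ \le\ T_{\rm set}\ \le\ O(\tau\log 2n),$$
$$\Omega\!\left(\frac{\sigma^*}{\log^8(NM(1+\alpha))}\right)\ \le\ T_{\rm HFO}\ \le\ O(\sigma\log NM).$$
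All implied constants are absolute. The upper bounds use standard constructions, and the contribution is the pair of lower bounds.

The first has several immediate consequences (Section 3.1). For nested quotas, a QS within $O(\log n)$ of optimal can be built in polynomial time. For a hidden forest in any simple graph, testing the edges one by one is optimal up to a constant factor. Among minor-closed classes of matroids, we identify exactly those in which pooling saves more than a constant factor on simple members.

### 1.3 WHY KNOWN BOUNDS DO NOT SETTLE STRUCTURED INSTANCES

For superimposed codes, the quadratic lower bound goes back to Bassalygo, see D'yachkov & Rykov (1982). Its sharp form $\min\{n,(d+1)^2\}$ was recently proved by Hu & Zhang (2026); see also Huang & Liu (2026). These results concern the case in which every $d$-set is allowed.

Group testing on a general family $\mathcal I$ of sets of size at most $d$ was studied by Gonen et al. (2022) and De Bonis (2023). Idalino & Moura (2022) give constructions that exploit structure. Gonen et al. prove an upper bound $O(d\log|\mathcal I|)$ and show that it is nearly tight for *some* families. For a given family, it is a factor $d$ away from the counting bound $\log_2|\mathcal I|$.

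Passing to a uniform minor does not close this gap. For forests in the complete graph $K_v$, every uniform minor can be tested with $O(v)$ queries, whereas we show that $\Theta(v^2)$ are needed. Assadi et al. (2021) prove a nearly quadratic lower bound for a different task, finding a spanning forest of an arbitrary hidden graph. We know of no earlier characterization for general matroids. Section 4.1 compares our bounds with those of the HFO paper.

**Paper overview.** Section 2 builds query systems from covers. Sections 3 and 4 prove the lower bounds for hidden sets and for HFO. Appendices A and B discuss open directions and limitations.

## 2 UNIVERSAL QS FROM A COVER

**Main ideas of the construction.** Within a block, a hidden function has at most $b$ values, and each rare value has at most $a$ arguments. We isolate a value and an argument at the same time. This is a randomized form of the product construction in the HFO paper, and the decoder is its elimination rule with a threshold.

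> **Input:** A cover of $[N]\times[M]$. Below, $C$ is a large absolute constant.
>
> **Step 1:** *Blocks.* For each block $F$, draw $\lceil Cab(a\log N+b\log M+\alpha)\rceil$ independent queries. To draw one, select each argument with probability $1/(a+1)$ and each value with probability $1/(b+1)$, independently. Take the pairs of $F$ with both coordinates selected.
>
> **Step 2:** *Columns.* For each column $\{x\}\times[M]$, draw $\lceil C(\log M+\alpha)\rceil$ queries $\{x\}\times S$, with $S\subseteq[M]$ uniformly random.
>
> **Decode:** Delete each pair that lies in more than $\alpha$ queries answered 0. Let $V$ be the set of remaining pairs.
>
> **Output:** All $(y,V_y)$ such that $V_y$ is independent in $\mathcal A_y$.

Figure 1: Construction and decoding for HFO.

**Theorem 1.** *We have $T_{\rm set}=O(\tau\log 2n)$ and $T_{\rm HFO}=O(\sigma\log NM)$.*

*Proof.* **Hidden sets.** For each piece $F$ of an optimal cover, let $d=\nu(F)$. Porat & Rothschild (2011) construct, in polynomial time, $O(d^2\log 2n)$ subsets of $F$ with the following property: for every $x\in F$ and every set of at most $d$ other elements, one subset contains $x$ and misses that set. A feasible set has at most $d$ elements in $F$. Hence every element outside the hidden set lies in a query answered 0.

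**Isolation for HFO.** Fix a block $F$, a pair $(x,y)\in F$, a set $K$ of at most $a$ other arguments, and a set $Y$ of at most $b$ other values. A draw selects $x$ and $y$ and nothing from $K$ or $Y$ with probability at least $1/(30ab)$. There are at most $N^{a+1}M^{b+1}$ choices of $(x,y,K,Y)$. By Chernoff and union bounds, we can fix the draws so that each choice has $2\alpha+1$ such queries. Likewise, we can fix the queries of each column $\{x\}\times[M]$ so that, for all $y\neq y'$, at least $2\alpha+1$ contain $(x,y)$ but not $(x,y')$.

**Decoding.** No pair of $f$ is deleted, so $V_y$ is dependent whenever $y$ is not rare. Now let $y$ be rare and $f(x)\ne y$. If $(x,y)$ lies in a block $F$ of the cover, take $K=f^{-1}(y)\cap F_y$, and let $Y$ consist of the other values of $f$ that occur in $F$. If it lies in a column, take $y'=f(x)$. In both cases $2\alpha+1$ queries contain $(x,y)$ and miss $f$, so the pair is deleted. Thus $V_y=f^{-1}(y)$. $\square$

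## 3 LOWER BOUND ON THE LENGTH OF ANY QS FOR HIDDEN SETS

**Theorem 2.** *Let $w$ be a packing, and consider a QS that distinguishes all feasible sets. Every $x$ with $w_x>0$ satisfies*
$$\sum_{Q\ni x}\frac1{w(Q)}\ \ge\ \frac1{5120\,p^4},\tag{1}$$
*where the sum is over the queries containing $x$. Consequently, $T_{\rm set}\ge\tau^*/(5120p^4)$.*

**Main ideas.** If (1) fails, we conceal $x$ behind other elements that together meet every query containing it. For one matroid and disjoint queries, Cauchy–Schwarz and Rado's theorem would supply these elements. Overlapping queries are the difficulty, since there can be far more of them than the rank.

We therefore work in two stages. A random feasible set first meets enough queries that the others overlap little. A transversal theorem then deals with the others. The first stage must leave enough rank for the second, simultaneously for many unions of queries.

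**Useful notation and known facts.** Write $r_h$ and $\mathrm{cl}_h$ for rank and closure in $\mathcal M_h$. For feasible $I$, let $\nu_I(F)$ be the largest size of a set $B\subseteq F\setminus I$ with $B\cup I$ feasible. We use three published results.

- **Fact 1** (Edmonds, 1970). For a matroid $\mathcal M$ with rank function $r$, the polytope $P(\mathcal M)=\{z\ge0: z(F)\le r(F)\text{ for all }F\}$ is the convex hull of the indicator vectors of independent sets.
- **Fact 2** (Brualdi, 1969). For any bases $B',B$, there is a bijection $\pi:B'\to B$, fixing each element of $B'\cap B$, such that $B-\pi(x)+x$ is a base for every $x\in B'$.
- **Fact 3** (Rado, 1942, for $p=1$; Aharoni & Berger, 2006). If the union of any $j$ of the sets $Q_1,\dots,Q_m$ contains a common independent set of $p$ matroids of size $pj$, for every $j$, then some common independent set meets all the $Q_i$. This is Proposition 3.6 combined with Theorem 3.13 in Aharoni et al. (2024).

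The exchange process in the next lemma follows Adamczyk et al. (2016) and Adamczyk & Włodarczyk (2018). We need two exponential estimates for it.

**Lemma 1.** *Let $z\in\bigcap_hP(\mathcal M_h)$. There is a random feasible set $I$ such that, for every $U\subseteq E$,*

*(a) $\Pr[I\cap U=\emptyset]\le e^{-z(U)/(20p)}$;*

*(b) $\Pr[\nu_I(U)\le\nu(U)/2]\le e^{-0.4\,\nu(U)/p}$.*

*Proof.* **The process.** Put $\theta=1/(10pn)$. Start with $I=\emptyset$ and perform $n$ steps. We maintain that $z$ vanishes on $I$ and lies in $P(\mathcal M_h/I)$ for every $h$. In a step, pick the element $x$ with probability $\theta z_x$, and do nothing with the remaining probability. A picked element is added to $I$, and $z$ is updated as follows.

Fix $h$. Before the pick, write $z=\sum_B\mu_B\mathbf 1_B$ as a convex combination of independent sets of $\mathcal M_h/I$. For each ordered pair $B',B$, extend both to bases and fix a bijection $\pi_{B',B}$ from Fact 2. Given $x$, draw $B'\ni x$ with probability $\mu_{B'}/z_x$, and put
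$$z^h=\sum_B\mu_B\mathbf 1_{B-\pi_{B',B}(x)}.$$
Then $z^h\in P(\mathcal M_h/(I+x))$, $z^h\le z$, and $z(E)-z^h(E)\le1$. Each pair $(B',x)$ with $x\in B'$ occurs with probability $\theta\mu_{B'}$. Since the maps $\pi_{B',B}$ are injective, the expected loss at a coordinate $x'$ is at most $\sum_{B\ni x'}\mu_B\sum_{B'}\theta\mu_{B'}=\theta z_{x'}$.

The new $z$ is the coordinatewise minimum of the $z^h$. Thus, conditionally on the past, the decrease $\Delta$ of $z(U)$ in one step satisfies
$$0\le\Delta\le p,\qquad \mathbb E\Delta\le p\theta z(U).$$

**Proof of (a).** Let $I_j,z_j$ be the state after $j$ steps. Put $t_j=\theta(n-j)/2$ and
$$\Psi_j=\mathbf 1[I_j\cap U=\emptyset]\;e^{-t_jz_j(U)}.$$
Condition on a state with $I_j\cap U=\emptyset$, and let $H$ indicate that the next pick lies in $U$. As $pt_{j+1}\le1/20$, convexity gives $e^{t_{j+1}\Delta}\le1+\Delta/(2p)$. Therefore
$$\mathbb E\big[(1-H)e^{t_{j+1}\Delta}\big]\le\mathbb E\big[e^{t_{j+1}\Delta}-H\big]\le1-\theta z_j(U)/2\le e^{-\theta z_j(U)/2}.$$
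So $\Psi_j$ is a supermartingale. Since $t_0=1/(20p)$ and $t_n=0$, part (a) follows.

**Proof of (b).** Fix a feasible $A\subseteq U$ of size $\nu(U)$. Let $X_h=|A|+|I|-r_h(A\cup I)$ and $X=\sum_hX_h$. Initially $X=0$.

In a step, $X_h$ increases by one if the pick lies in $\mathrm{cl}_h(A\cup I)\setminus I$, and otherwise it is unchanged. This set has rank at most $|A|$ in $\mathcal M_h/I$, so an increase has probability at most $\theta|A|$. Hence each increment of $X/p$ lies in $[0,1]$ and has conditional mean at most $\theta|A|$. At the end,
$$\mathbb E\,5^{X/p}\le(1+4\theta|A|)^n\le e^{0.4|A|/p}.$$
Since $\frac12\ln5>0.8$, Markov's inequality gives $\Pr[X\ge|A|/2]\le e^{-0.4|A|/p}$.

For each $h$, some $|A|-X_h$ elements of $A\setminus I$ are independent in $\mathcal M_h/I$. Intersecting these $p$ subsets of $A$ gives $\nu_I(U)\ge|A|-X$. $\square$

The next lemma is the core of the lower bound. It makes no assumption on the number of sets or on how they overlap.

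**Lemma 2.** *Let $w\geq 0$ satisfy $w(F)\le\nu(F)^2$ for all $F$. Let $Q_1,\dots,Q_m$ be sets of positive weight with*
$$\sum_{i=1}^m\frac1{w(Q_i)}\le\varepsilon:=\frac1{640p^2}.$$
*Then some feasible set meets every $Q_i$.*

*Proof.* Delete the elements of weight zero. Give $\mathbb R^E$ the inner product $\langle\phi,\psi\rangle=\sum_xw_x\phi_x\psi_x$ and its norm. Put $\psi_i=\mathbf 1_{Q_i}/w(Q_i)$ and $\beta=1/(40p)$.

**Choosing the sampling vector.** Let $\phi\in\mathbb R^E$ minimize the coercive function
$$\varepsilon\|\phi\|^2+\sum_i\frac{e^{-\beta\langle\phi,\mathbf 1_{Q_i}\rangle}}{w(Q_i)}.$$
Comparison with $\phi=0$ gives $\|\phi\|\le1$. Put $z_x=w_x\phi_x$. The gradient vanishes at $\phi$, so
$$\sum_ie^{-\beta z(Q_i)}\psi_i=\frac{2\varepsilon}{\beta}\phi=\frac{\phi}{8p}.\tag{2}$$
In particular, $z\ge0$. By Cauchy–Schwarz, $z(F)=\langle\phi,\mathbf 1_F\rangle\le\sqrt{w(F)}\le\nu(F)\le r_h(F)$. We may therefore draw $I$ from Lemma 1.

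**The missed sets overlap little.** Let $S=\{i:I\cap Q_i=\emptyset\}$ and $\psi=\sum_{i\in S}\psi_i$. By Lemma 1(a),
$$\Pr[i,j\in S]\le\sqrt{\Pr[i\in S]\Pr[j\in S]}\le e^{-\beta z(Q_i)}e^{-\beta z(Q_j)}.$$
All products $\langle\psi_i,\psi_j\rangle$ are nonnegative, so (2) gives $\mathbb E\|\psi\|^2\le1/(8p)^2$. With probability at least $3/4$,
$$\|\psi\|\le1/(4p).\tag{3}$$

**Enough rank is left.** Order the sets by increasing weight, so that $w(Q_i)\ge i/\varepsilon$. For a nonempty index set $K$, let $U_K=\bigcup_{i\in K}Q_i$. Call $K$ *spread* if $w(U_K)\ge\frac12\sum_{i\in K}w(Q_i)$. If $K$ is spread and its indices sum to $s$, then
$$\nu(U_K)\ge\sqrt{w(U_K)}\ge\sqrt{s/(2\varepsilon)}=p\sqrt{320s}.$$
By Lemma 1(b), $\Pr[\nu_I(U_K)\le\nu(U_K)/2]\le e^{-7\sqrt s}$.

With $t=1/\sqrt s$, the number of sets of positive integers with sum $s$ is at most
$$e^{ts}\prod_{i\ge1}(1+e^{-ti})\le e^{ts+1/t}=e^{2\sqrt s}.$$
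Also, $\sum_{s\ge1}e^{-5\sqrt s}\le\int_0^\infty e^{-5\sqrt s}\,ds=2/25$. We can thus fix $I$ so that (3) holds and
$$\nu_I(U_K)>\nu(U_K)/2\quad\text{for every spread }K.\tag{4}$$

**Meeting the missed sets.** Let $J\subseteq S$ be nonempty. Start with $K=\emptyset$, and repeatedly add an index $i\in J$ for which less than half the weight of $Q_i$ lies in the current union. The final $K$ is spread, and $\langle\psi_i,\mathbf 1_{U_K}\rangle\ge1/2$ for every $i\in J$. By (3) and (4),
$$\frac{|J|}2\le\langle\psi,\mathbf 1_{U_K}\rangle\le\frac{\sqrt{w(U_K)}}{4p}\le\frac{\nu(U_K)}{4p}\le\frac{\nu_I(U_J)}{2p}.$$
So $\nu_I(U_J)\ge p|J|$. Apply Fact 3 to the matroids $\mathcal M_h/I$ and the sets $Q_i$ with $i\in S$. It extends $I$ to a feasible set meeting all the $Q_i$. $\square$

*Proof of Theorem 2.* Suppose (1) fails at $x$. Let $Z=\bigcup_h\mathrm{cl}_h(\{x\})$. Each of these closures has cost 1, so $w(Z)\le p$.

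Consider the matroids $\mathcal M_h/x$ restricted to $E\setminus Z$; they are loopless. Adding $x$ to a feasible set forces at most one deletion per matroid. Hence every nonempty $F\subseteq E\setminus Z$ satisfies
$$\nu_{\{x\}}(F)\ge\max\{1,\nu(F)-p\}\ge\nu(F)/(2p),$$
and $w'=w/(4p^2)$ is a packing for these matroids.

Each query $Q\ni x$ has $w(Q)\ge2p$, so $w'(Q\setminus Z)\ge w(Q)/(8p^2)$. It follows that $\sum_{Q\ni x}1/w'(Q\setminus Z)\le1/(640p^2)$. Lemma 2 gives a set $I\not\ni x$ such that $I+x$ is feasible and $I$ meets every query containing $x$. Then $I$ and $I+x$ receive the same answers, a contradiction.

Finally, multiply (1) by $w_x$ and sum over $x$. Each query contributes at most 1 to the left side. $\square$

### 3.1 CONSEQUENCES

**Corollary 1 (nested quotas).** *Let $\mathcal L$ be a laminar family containing $E$ and all singletons. Give each $A\in\mathcal L$ an integer quota $k_A\ge1$, equal to 1 on singletons. The hidden set has at most $k_A$ elements in each $A$. Define $t=1$ on singletons, and otherwise*
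$$t(A)=\min\Big\{k_A^2,\ \sum_{A'\text{ child of }A}t(A')\Big\}.$$
*Then $t(E)/5120$ queries are necessary, and a QS of length $O(t(E)\log2n)$ can be built in polynomial time.*

*Proof.* The quotas define a matroid, and the recursion produces a cover of cost at most $t(E)$. For the lower bound, start with unit weights and scale them down, from the leaves upward, so that $w(A)\le k_A^2$ for all $A$ and $w(E)=t(E)$. Given $F$, take a maximal feasible $I\subseteq F$. The maximal sets $A$ with $|I\cap A|=k_A$ are disjoint and cover $F$. Summing over them, $w(F)\le\sum k_A^2\le|I|^2$. So $w$ is a packing. $\square$

**Corollary 2 (when pooling helps).** *Identifying a hidden forest in any simple graph with $n$ edges takes at least $n/5120$ queries. Moreover, for every minor-closed class of matroids, one of the following holds:*

- *the class contains all simple rank-2 matroids or all matroids representable over some finite field, and it has arbitrarily large simple members with $T_{\rm set}=O(\log^3n)$;*
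- *all its simple members have $T_{\rm set}=\Omega(n)$, with a constant depending on the class.*

*Proof.* In a simple graph, an edge set of rank $r$ has at most $\binom{r+1}2\le r^2$ edges, so unit weights form a packing.

Lines and projective geometries have rank $O(\log n)$, so a one-piece cover gives the first alternative. For every other minor-closed class, the Growth Rate Theorem of Geelen et al. (2009) gives a constant $C$ such that simple members of rank $r$ have at most $Cr^2$ elements. This applies to their restrictions too, so $w\equiv1/C$ is a packing. $\square$

## 4 LOWER BOUND ON THE LENGTH OF ANY QS FOR HFO

**Theorem 3.** *For every HFO instance of Section 1.1, $T_{\rm HFO}=\Omega(\sigma^*/\lambda^8)$, where $\lambda=\lceil\log_2(NM(1+\alpha))\rceil$.*

**Main ideas.** The adversary has two ways to meet a query containing $(x,y)$. It can give the value $y$ to another argument, which uses rank in $\mathcal A_y$. Or it can use a new value, which costs one unit of rank in $\mathcal B$ but can then be given to many arguments. In addition, no argument may receive two values. We let each query distribute a bounded charge among its pairs, and show that a pair receiving too little charge can be concealed.

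We need one more published result.

- **Fact 4** (Chekuri et al., 2010). For $z\in P(\mathcal M)$, there is a random independent set $R$ with $\Pr[x\in R]=z_x$ and the following property. Every sum $X=\sum_{x\in R}c_x$ with $c_x\in[0,1]$ satisfies $\Pr[X\ge t\mu]\le(e^{t-1}/t^t)^\mu$ for $t\ge1$ and $\mu\ge\mathbb EX$. It also satisfies $\Pr[X\le\mu/2]\le e^{-\mu/8}$ for $0\le\mu\le\mathbb EX$.

*Proof of Theorem 3.* Take a correct QS of length $T$ and a packing $w$ of total weight $\sigma^*$. We may assume $T\le\sigma^*\le N(1+\alpha)\le2^\lambda$. Note that $\lambda\ge2$, and put
$$L=200\lambda^2,\qquad\delta=\frac1{12\lambda},\qquad\eta=\frac{\delta}{288L^2}.$$

**Fixing a default value.** Take two values independent in $\mathcal B$. No value lies in the closure of each of them separately. Hence for one of them, $y_0$, at least half the weight is on pairs $(x,y)$ with $r_{\mathcal B}(\{y,y_0\})=2$. Set $w$ to zero elsewhere.

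Start with $X_0=\emptyset$. While some $(x,y_0)$ lies in more than $\alpha$ queries that miss $X_0\times\{y_0\}$, add $x$ to $X_0$. At the end, $|X_0|\le T/(1+\alpha)$. Set $w$ to zero on the columns of $X_0$. It remains a packing, of total weight at least $\sigma^*/2-T$.

Let $w(x,y)>0$. A *mask* for $(x,y)$ is a partial function $g$, undefined on $X_0\cup\{x\}$, such that:

- $g^{-1}(y)\cup\{x\}$ is independent in $\mathcal A_y$;
- the image of $g$, together with $y$ and $y_0$, is independent in $\mathcal B$;
- $g$ meets all but at most $\alpha$ of the queries containing $(x,y)$.

No mask exists. Otherwise, extend $g$ to functions $f_1,f_2$ with $f_1(x)=y$ and $f_2(x)=y_0$, giving all other unassigned arguments the value $y_0$. Their answers differ on at most $\alpha$ queries containing $(x,y)$ and at most $\alpha$ queries containing $(x,y_0)$, and nowhere else. The adversary can thus present the same answers for both. But the correct output lists $x$ under $y$ for $f_1$, and does not for $f_2$.

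**Defining the charges.** Let $\mathcal D=\{1,2,4,\dots,2^{\lceil\log_2N\rceil}\}$, so $|\mathcal D|\le\lambda$. For $a\in\mathcal D$, put
$$W_a(y)=\max\{w(S\times\{y\}):r_y(S)\le a\}.$$
For $G\subseteq[M]$ of rank $b$, the union of the maximizing sets is a block with parameters at most $a,b$. Therefore
$$\sum_{y\in G}W_a(y)\le ab(a+b+\alpha).\tag{5}$$

For a query $Q$, let $s_y(Q)=w(Q_y\times\{y\})$. Choose $\gamma_a(Q)\ge0$ so that the numbers
$$m_{a,y}(Q)=\min\Big\{\gamma_a(Q)W_a(y),\ \frac{s_y(Q)}{1+\alpha}\Big\}$$
sum over $y$ to $\min\{L,\,w(Q)/(1+\alpha)\}$. This is possible by continuity, because $s_y(Q)>0$ implies $W_a(y)>0$. We claim that every pair of positive weight satisfies
$$\sum_{Q\ni(x,y)}\ \sum_{a\in\mathcal D}\frac{m_{a,y}(Q)}{s_y(Q)}\ \ge\ \eta.\tag{6}$$

Multiply (6) by $w(x,y)$ and sum over these pairs. Each query contributes at most $\lambda L$, so $T\lambda L\ge\eta(\sigma^*/2-T)$. This gives $T\ge\eta\sigma^*/(4\lambda L)=\Omega(\sigma^*/\lambda^8)$.

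It remains to prove (6). Suppose it fails at $(x,y)$; we construct a mask. From now on, only queries containing $(x,y)$ are considered.

**Classifying the queries.** Call $Q$ *saturated* if $m_{a,y}(Q)=s_y(Q)/(1+\alpha)$ for some $a$. Fewer than $\eta(1+\alpha)$ queries are saturated. Every other query satisfies, for all $a$,
$$m_{a,y}(Q)=\gamma_a(Q)W_a(y),\qquad\sum_{y'}m_{a,y'}(Q)=L.$$

The *level* $a(Q)$ of an unsaturated query is the least $a\in\mathcal D$ with $W_a(y)/s_y(Q)\ge a/(12L)$, or $\infty$ if there is none. For finite levels, put $\kappa(Q)=a(Q)\gamma_{a(Q)}(Q)$. The failure of (6) gives
$$\sum_{Q:\,a(Q)<\infty}\kappa(Q)\le12L\eta=\frac{\delta}{24L}.\tag{7}$$

Call an unsaturated query *wide* if its level is finite and $\kappa(Q)\le\delta/(a(Q)+\alpha)$. By (7), at most $(t+\alpha)/(24L)$ unsaturated queries of level at most $t$ are not wide.

Discard the saturated queries, and the non-wide queries of level at most $\alpha$. Their number is less than $\eta(1+\alpha)+\alpha/(12L)<1+\alpha$, so it is at most $\alpha$. Call the remaining non-wide queries *narrow*. Their levels exceed $\alpha$, so for every $t$,
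$$\#\{\text{narrow queries of level at most }t\}\le t/(12L).\tag{8}$$
It suffices to meet all narrow and all wide queries.

**A fractional choice of arguments.** With an empty maximum read as zero, define
$$v(x')=\max\{L\,w(x',y)/s_y(Q):Q\text{ narrow},\ x'\in Q_y\}.$$
Then $v(Q_y)\ge L$ for every narrow $Q$.

For a nonempty $S\subseteq[N]$, choose $t\in\mathcal D$ with $r_y(S)\le t<2r_y(S)$. By (8), queries of level at most $t$ contribute at most $t/12$ to $v(S)$. Queries of higher level have $L/s_y(Q)<t/(12W_t(y))$. Since $v$ is a maximum and $w(S\times\{y\})\le W_t(y)$, together they contribute at most $t/12$. Hence
$$v(S)\le r_y(S)/3.\tag{9}$$

**A fractional choice of values.** Define
$$u(y')=\max\{m_{a(Q),y'}(Q):Q\text{ wide}\}.$$
Let $G\subseteq[M]$ have rank $b\ge1$. By (7), at most $b/(24L)$ wide queries have $\kappa(Q)>\delta/b$, and they contribute at most $b/24$ to $u(G)$. Every other wide query of level $a$ satisfies $\gamma_a(Q)\,a(a+b+\alpha)\le2\delta$. By (5), those of level $a$ together contribute at most $2\delta b$. Summing over levels,
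$$u(G)\le b/24+2\delta\lambda b\le r_{\mathcal B}(G)/3.\tag{10}$$

Now set $v$ to zero on the closure of $\{x\}$ in $\mathcal A_y$, and set $u$ to zero on the closure of $\{y,y_0\}$ in $\mathcal B$. By (9) and (10), each loses total mass at most 1. Outside these closures, a nonempty set of rank $r$ has rank at least $\max\{1,r-2\}\ge r/3$ after contraction. Thus $v\in P(\mathcal A_y/x)$ and $u\in P(\mathcal B/\{y,y_0\})$. Moreover,
$$v(Q_y)\ge198\lambda^2\quad(Q\text{ narrow}),\qquad\sum_{y'}\min\Big\{u(y'),\frac{s_{y'}(Q)}{1+\alpha}\Big\}\ge198\lambda^2\quad(Q\text{ wide}).\tag{11}$$

**Rounding the values.** Draw $Y$ from $u$ using Fact 4. For $u(y')>0$, put
$$\rho(x',y')=\min\Big\{1,\frac{w(x',y')}{(1+\alpha)u(y')}\Big\}.$$
For each $x'$, the sum $\sum_{y'\in Y}\rho(x',y')$ has mean at most 1, because a column weighs at most $1+\alpha$. It exceeds $3\lambda$ with probability at most $2^{-3\lambda}$.

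For each wide $Q$, the sum $\sum_{y'\in Y}\min\{1,\sum_{x'\in Q_{y'}}\rho(x',y')\}$ has mean at least $198\lambda^2$, by (11). It is below $99\lambda^2$ with probability at most $2^{-3\lambda}$. There are at most $N+T\le2^{\lambda+1}$ bad events, so we can fix $Y$ avoiding them all.

Define a random partial function $g_0$: independently for each $x'$, assign the value $y'\in Y$ with probability $\rho(x',y')/(3\lambda)$. These probabilities sum to at most 1. For wide $Q$, let $q_Q(x')$ be the probability that $g_0$ meets $Q$ at the argument $x'$. Then $\bar q_Q:=q_Q([N])\ge33\lambda$.

**Rounding the arguments.** Draw $K$ from $v$ using Fact 4. By (11), it misses $Q_y$ with probability at most $e^{-3\lambda}$ for each narrow $Q$. By (9), every coordinate of $v$ is at most $1/3$. So for each wide $Q$,
$$\Pr[q_Q(K)\ge2\bar q_Q/3]\le e^{-\bar q_Q/9}\le e^{-3\lambda}.$$
Fix $K$ avoiding these at most $2^\lambda$ events.

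For each wide $Q$, the arguments outside $K\cup\{x\}$ now have total $q_Q$-mass at least $11\lambda-1\ge10\lambda$. The restriction of $g_0$ to them misses $Q$ with probability at most $e^{-10\lambda}$. Fix $g_0$ so that this restriction meets every wide query.

Let $g$ equal $y$ on $K$ and agree with $g_0$ outside $K\cup\{x\}$. It uses only pairs of positive weight, so it avoids $X_0$. We have $x\notin K$ and $y\notin Y$, and both $K\cup\{x\}$ and $Y\cup\{y,y_0\}$ are independent in their matroids. Finally, $g$ meets all narrow and wide queries. So $g$ is a mask, a contradiction. $\square$

### 4.1 THE UNIFORM CASE

As an illustration, take uniform matroids with $1\le k\le N$ and $2\le\ell\le M$, and put
$$R=\min\{N(1+\alpha),\ Mk(k+\alpha),\ k\ell(k+\ell+\alpha)\}.$$
Covering by columns, by single values, or by one block gives $\sigma\le2R$. Conversely, the constant weight $R/(NM)$ is a packing:

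- a column weighs at most $1+\alpha$;
- a block with $a<k$ has at most $aM$ pairs, so it weighs at most $a(1+\alpha)$;
- a block with $a=k$ and $b<\ell$ has at most $bN$ pairs, so it weighs at most $bk(k+\alpha)$;
- every other block costs at least $R$.

Hence $T_{\rm HFO}$ equals $R$ up to a polylogarithmic factor. For $\alpha=0$, the construction in the HFO paper is therefore nearly optimal whenever the third term is the least.

The lower bound $\Omega(\ell\min\{k^2\log_kN,N\})$ stated in that paper needs a restriction on the parameters. For $N=M=k=\ell$ it reads $\Omega(N^2)$, yet $N\lceil\log_2N\rceil$ queries reveal every bit of every $f(x)$. Columns account for this effect in our formula.

# APPENDIX

## A DISCUSSION AND OPEN DIRECTIONS

**Complexity gaps.** Theorem 2 loses only a constant against $\tau^*$ for fixed $p$. We do not know whether $T_{\rm HFO}=\Omega(\sigma^*)$, and we have not optimized the exponent 8. Some logarithmic factor in the upper bound is necessary: a rank-one matroid has $\tau=1$ and needs at least $\log_2(n+1)$ queries.

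**Finding a cover.** Corollary 1 finds an optimal cover for nested quotas. For which other classes of matroids can $\tau$ be approximated efficiently?

## B LIMITATIONS

**Existence versus construction.** Theorem 1 starts from a cover, and its HFO queries are obtained probabilistically. We do not claim a polynomial-time construction for general matroids.

**Logarithmic factors.** On uniform matroids, Theorem 2 gives $\Omega(\min\{n,d^2\})$. It does not recover the additional factor $\log_dn$ known for large $n$.

**Beyond matroids.** The quadratic formula fails for general downward-closed families. Take $N=M=2k^5$, and allow the subsets of $[N]\times[M]$ with at most $k$ values and at most $k$ pairs per value. A set with $\nu<k^2$ has at most $2kN$ pairs, so the constant weight $k^4/N^2$ is a packing and $\tau^*=k^4$. However, Step 1 of Figure 1 with $a=b=k$ and $\alpha=0$ identifies these sets with $O(k^3\log 2k)$ queries. Every downward-closed family is an intersection of matroids, so some dependence on $p$ in Theorem 2 is unavoidable.

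**The query model.** All lower bounds concern deterministic non-adaptive systems with OR feedback, where the matroids are known in advance.
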